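# Limits of Mobility-Aware Vehicle Selection: A 13/10 Lower Bound When Only the Exit Order Is Known, and the Exact Anytime Ratio on a Single Lane with Known Exit Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—In vehicular federated learning (FL), a roadside server selects vehicles and sparsifies their uploads without knowing future traffic. We study how closely it can follow a clairvoyant schedule, assuming equal uplink rates, an upload budget of one model per vehicle, and importance weights that do not depend on the schedule. First, suppose that vehicles may overtake and that only their exit order is known. Then every online scheme has competitive ratio above 13/10, even with sparsification, randomization and unlimited memory. This raises the 5/4 lower bound for collecting items from a dynamic queue against an oblivious adversary. Second, for a single lane with known exit times, we determine exactly the best ratio that can be kept at all times simultaneously, for every bandwidth factor between 1 and 2. At equal bandwidth it is 1.25913…. A deterministic sparse scheme attains it, a randomized scheme with whole uploads attains it in expectation, and knowing all future arrivals does not improve it. As a consequence, the randomized upper bound for packet scheduling with agreeable deadlines, against an oblivious adversary, drops from 4/3 to 1.2592.**

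***Index Terms*—Vehicular federated learning, vehicle selection, sparsification, competitive analysis, dynamic queues.**

## I. Introduction

A vehicle can contribute to FL only while it is covered by a base station (BS). The server therefore faces a recurring choice between an important update that can wait and a less important one that is about to leave. Tu et al. [1] address this choice by combining mobility-aware selection, sparsification and bandwidth allocation. They note that their delay minimization problem needs future vehicle information, and they solve a per-round surrogate instead.

Two questions remain. *Firstly*, how much must any scheme lose by not knowing the future? *Secondly*, how does the loss depend on the traffic and on what is known about each vehicle's departure?

We study both questions in a model that isolates the scheduling decision. A convergence bound reduces training progress to the importance-weighted amount of uploaded data. Training delay is the first time this amount reaches a target, so we want guarantees that hold at every time. Our contributions are as follows.

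- When overtaking is allowed and only the exit order is known, we prove a lower bound of 13/10 for all online schemes (Theorem 4).
- For a single lane with known exit times, we give a deterministic sparse scheme with the optimal anytime ratio for every bandwidth factor in $[1,2]$ (Theorem 2). The matching bound also holds for clairvoyant schemes.
- In the same single-lane setting at equal bandwidth, we attain the optimal ratio in expectation with whole uploads (Theorem 3).

Table I summarizes the results. The first row is settled. We do not close the gaps in the other two.

**TABLE I: Optimal competitive ratio at equal bandwidth, for sparse or randomized schemes**

| Setting | Previously known | This paper |
|---|---|---|
| Single lane, exit times known, at all times | between 5/4 and $e/(e-1)$ | exactly 1.25913… |
| Single lane, exit times known, final total | between 5/4 and 4/3 | at most 1.2592 |
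| Overtaking, only exit order known | between 5/4 and $e/(e-1)$ | more than 13/10 |

Section II reviews related work. Sections III and IV give the training scheme and the scheduling problem. Section V develops the algorithm, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Selection and bandwidth allocation under long-term client budgets were studied by Xu and Wang [2]. Sparse and partial uploads are used against short contact times in [1], [3]. We ask instead for the best worst-case guarantee over all schemes.

With known exit times, our problem is online packet scheduling with deadlines. For deterministic schemes with whole packets, the optimal ratio is the golden ratio [4]. With time-sharing or randomization, the published bounds are 5/4 and $e/(e-1)$ [5], [6], and 5/4 is attained when packets live for at most two slots [6]. A single lane corresponds to *agreeable* deadlines. For these, Jeż [7] obtained a randomized ratio of 4/3, building on Li, Sethuraman and Stein [8].

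With only the exit order known, the problem is that of collecting items from a dynamic queue [9]. The upper bound $e/(e-1)$ still applies. It is optimal for *memoryless* algorithms against an *adaptive* adversary [9], [10]. For general randomized algorithms against an oblivious adversary, the best lower bound we know of is the inherited 5/4.

We borrow three ideas. Choosing between an earliest and a heaviest packet comes from [7], [8]. Tracking the optimum by marks that are separate from the algorithm's own choices resembles MarkAndPick [9]. The lower bound uses Yao's averaging method with a distribution that makes all actions equally good, as is standard for the 5/4 bound. The new ingredients are the exact reserve function, its lossless rounding, and a hard instance in which weights shrink while time scales grow.

## III. Proposed Scheme

### A. Considered Scenario

Time is divided into slots, with one training round per slot. Vehicle $k$ is covered during slots $r_k,\dots,d_k$ and has weight $w_k>0$, which is revealed on arrival. A *trace* is a finite set of vehicles. It is fixed in advance and does not react to the schedule or to gradient noise.

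### B. Procedures

Round $t$ has three steps.

*1) Vehicle Selection:* The server chooses a ratio $\alpha_k^t\in[0,1]$ for each covered vehicle and broadcasts the model $\theta^t$. A ratio of zero means that the vehicle is not selected.

*2) Sparse Uploading:* Each selected vehicle computes a stochastic gradient $g_k^t$. It uploads $\mathbf m_k^t\odot g_k^t$, where an independent random mask $\mathbf m_k^t$ keeps each coordinate with probability $\alpha_k^t$.

*3) Model Aggregation:* The server sets $\theta^{t+1}=\theta^t-\eta\sum_k w_k\,\mathbf m_k^t\odot g_k^t$.

Unlike [1], we mask the upload rather than the model. Define the gain of round $t$ and the cumulative gain by
$$G^t=\sum_k w_k\alpha_k^t,\qquad U(T)=\sum_{t\le T}G^t .$$

### C. Convergence Analysis

*Assumption 1:* The global loss $F$ is $L$-smooth, and $F(\theta^1)-\inf F\le\Delta$.

*Assumption 2:* Given the past, the $g_k^t$ are independent, with mean $\nabla F(\theta^t)$ and $\mathbb E\|g_k^t\|^2\le 1/w_k$.

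**Theorem 1.** Let Assumptions 1 and 2 hold. For any fixed schedule with $U(T)>0$ and $\eta LG^t\le1$ for all $t$,
$$\sum_{t\le T}\frac{G^t}{U(T)}\,\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2\Delta}{\eta U(T)}+L\eta .$$

*Proof:* See Appendix A. □

*Remark 1:* This is a standard SGD bound, and it serves only to motivate the objective. For small $\epsilon$ and $\eta=\epsilon/(2L)$, it certifies accuracy $\epsilon$ once $U(T)\ge8L\Delta/\epsilon^2$. The results below hold for arbitrary positive weights.

## IV. System Model and Problem Formulation

### A. Training Delay Model

We assume equal uplink rates, as under channel-inverting power control. One unit of bandwidth carries one whole update per slot, and a sparse upload is charged its expected size. Computation and downlink times are ignored. Each vehicle uploads at most one model's worth of data during its passage. Equal rates and this budget are both departures from [1].

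With bandwidth $s$, a schedule is feasible if $\alpha_k^t=0$ outside $[r_k,d_k]$ and
$$\sum_k\alpha_k^t\le s\quad\text{for all }t,\qquad\sum_t\alpha_k^t\le1\quad\text{for all }k.\tag{1}$$
The training delay for a given target is the first time that $U(T)$ reaches it.

### B. Problem Formulation

Let $\mathrm{OPT}(T)$ be the largest $U(T)$ attainable with bandwidth 1 and full knowledge of the trace. The optimal schedule may depend on $T$.

A scheme has *competitive ratio* $R$ if $R\,\mathbb E\,U(\infty)\ge\mathrm{OPT}(\infty)$ on every trace. It has *anytime guarantee* $\rho$ if, on every trace,
$$\mathbb E\,U(T)\ge\rho\,\mathrm{OPT}(T)\quad\text{for all }T.\tag{2}$$
We call $1/\rho$ its *anytime ratio*. Under (2), whenever some clairvoyant schedule has reached a target, the scheme's expected gain is already at least $\rho$ times that target.

We consider two settings.

- **Single lane with exit times.** The exit time $d_k$ is revealed on arrival, and $r_j<r_k$ implies $d_j\le d_k$.
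- **Exit order only.** The server sees the covered vehicles in a list sorted by exit order. A new vehicle may enter anywhere in the list. Between slots, a prefix of the list leaves without notice.

## V. Proposed Algorithm

This section treats the single lane. A *chain from $a$* is a sequence $a=u_0>u_1>\dots>u_n=0$. For $s\in[1,2]$, define
$$\rho(s)=\inf_{\text{chains from }1}\ \frac{1+s\sum_{i=1}^n u_i/(1-u_i)}{\sum_{i=1}^n u_{i-1}/(1-u_i)}.\tag{3}$$
The chain $(1,0)$ shows that $\rho(s)\le1$.

**Theorem 2.** Consider a single lane with known exit times and bandwidth $s\in[1,2]$.

1. Algorithm 1, which is deterministic and online, has anytime guarantee $\rho(s)$.
2. No scheme has a larger anytime guarantee, even if it is randomized and knows the whole trace.
3. We have $1/\rho(1)=1+D$, where $D=0.25913\ldots$ is the root in $(0,1)$ of
$$D^4+D^3-22D^2-87D+24=0.\tag{4}$$
Moreover, $\rho(s)=1$ if and only if $s=2$.

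Part 1 is proved below, part 2 in Section VI-A, and part 3 in Appendix B. For the final total, the sufficiency of doubled bandwidth is due to Jeżabek [11].

### A. Problem Transformation

We first replace $\mathrm{OPT}$ by a sum of quantities that can be computed online. Keep a list of vehicles in arrival order, processing simultaneous arrivals by increasing exit time. Each listed vehicle holds a *token* $m_k\in(0,w_k]$.

- *Arrival of $k$ in slot $t$.* Append $k$ with $m_k=w_k$. If the list is now longer than $d_k-t+1$, evict a vehicle with the smallest token.
- *Service in slot $t$.* Let $f$ be the first vehicle. Let $h$ hold the largest token, choosing $h=f$ if possible. Put $\mu_t=m_h$, set $m_h\leftarrow m_f$, and remove $f$. If the list is empty, put $\mu_t=0$.

A vehicle's token never increases, and service deletes exactly the largest element from the multiset of tokens. By induction, the $i$th listed vehicle in slot $t$ has exit time at least $t+i-1$. Thus every listed vehicle is still covered.

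**Lemma 1.** $\mathrm{OPT}(T)\le\sum_{t\le T}\mu_t$ for every $T$.

*Proof:* Fix $y\ge0$. Call a vehicle *heavy* if $w_k>y$, and a slot *busy* if $\mu_t>y$. Let $N$ be the number of tokens above $y$. Service in a busy slot lowers $N$ by one, and an arrival that is not heavy leaves $N$ unchanged.

A heavy arrival either raises $N$ by one, and is called *accepted*, or leaves it unchanged, and is called *rejected*. After a rejection of $k$ in slot $t$, all tokens exceed $y$, so $N=d_k-t+1$. Every heavy arrival occurs in a busy slot.

Consider a maximal run $[t_0,t_1]$ of busy slots. It contains exactly $t_1-t_0+1$ accepted arrivals. We claim that a schedule with bandwidth 1 uploads at most this amount from the heavy vehicles arriving in the run.

The claim is clear if there is no rejection. Otherwise, let $k$ be the last rejected arrival of the run, in slot $t$. By then the run has had
$$(t-t_0)+(d_k-t+1)=d_k-t_0+1$$
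accepted arrivals. All its heavy arrivals up to and including $k$ have windows inside $[t_0,d_k]$, so they upload at most $d_k-t_0+1$ in total. All later ones are accepted and upload at most one unit each. This proves the claim.

If a run contains $T$, its arrivals upload at most $T-t_0+1$ by time $T$. Hence the total amount uploaded by heavy vehicles up to $T$ is at most $|\{t\le T:\mu_t>y\}|$. Integrating over $y$ proves the lemma. □

### B. Sparsification and Bandwidth Allocation

It remains to gain $\rho\mu_t$ in each slot, where $\rho=\rho(s)$. For $0\le b<a\le1$, define
$$\varepsilon(a,b)=\frac{\rho a-sb}{1-b}-\rho(a-b)=\frac{b\,[\rho(a-b)-(s-\rho)]}{1-b}.\tag{5}$$
Let $E(a)$ be the supremum of $\sum_i\varepsilon(u_{i-1},u_i)$ over chains from $a$, with $E(0)=0$. The *reserve function* is $\Gamma(a)=\rho a+E(a)$.

**Lemma 2.** We have $\rho a\le\Gamma(a)\le a$ on $[0,1]$, and for $b<a$,
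$$\Gamma(a)-\Gamma(b)\ge\max\Big\{\rho(a-b),\ \frac{\rho a-sb}{1-b}\Big\}.\tag{6}$$

*Proof:* Definition (3) gives $E(1)\le1-\rho$. Since $\varepsilon(a,0)=0$ and $\varepsilon$ is nondecreasing in $a$, the function $E$ is nonnegative and nondecreasing. Prepending $a$ to a chain from $b$ gives $E(a)\ge\varepsilon(a,b)+E(b)$. Thus $E(a)-E(b)\ge\varepsilon(a,b)_+$, which is (6).

By (5), $\varepsilon(au,av)\le a\,\varepsilon(u,v)_+\le a\,[E(u)-E(v)]$ for $0\le v<u\le1$. Summing along a chain gives $E(a)\le aE(1)\le(1-\rho)a$. □

**Algorithm 1.** In each slot with a nonempty list, take $f$ and $h$ as in Section V-A. Let $a=m_h$ and $b=m_f$ be their tokens before service.

1. If $h=f$, set $\alpha_f^t=\Gamma(a/w_f)$.
2. Otherwise, set $\alpha_h^t=x:=\Gamma(a/w_h)-\Gamma(b/w_h)$ and $\alpha_f^t=\min\{\Gamma(b/w_f),\,s-x\}$.

*Proof of Theorem 2, part 1:* A listed vehicle has uploaded exactly $\Gamma(1)-\Gamma(m_k/w_k)$ so far. When it is removed, it uploads at most $\Gamma(m_k/w_k)$ more. Since $\Gamma(1)\le1\le s$, both constraints in (1) hold.

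If $h=f$, the gain is $w_f\Gamma(a/w_f)\ge\rho a$. Otherwise there are two cases.

- If $\alpha_f^t=\Gamma(b/w_f)$, the first bound in (6) gives $G^t\ge\rho(a-b)+\rho b=\rho a$.
- If $\alpha_f^t=s-x$, then $w_f\ge b$ and the second bound in (6) give $G^t\ge x(w_h-b)+sb\ge\rho a$.

Hence $G^t\ge\rho\mu_t$ in every slot, and Lemma 1 gives (2). □

### C. Selection Without Sparsification

**Theorem 3.** On a single lane with known exit times, there is a randomized online scheme that uploads at most one whole update per slot and has anytime guarantee $\rho(1)$. This guarantee is optimal. In particular, packet scheduling with agreeable deadlines has a 1.2592-competitive randomized algorithm against an oblivious adversary.

The proof needs one more property of the tokens.

**Lemma 3.** Suppose that at a service step $h\ne f$, $m_h<w_h$ and $m_f<w_f$. Then $m_h\le w_f$.

*Proof:* The token of $f$ was lowered in some earlier slot $t'$. It was the largest token then, so all tokens were at most $w_f$.

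Vehicle $h$ received its current token in a slot $t''\ne t'$, from the vehicle $j$ that was then first. If $t''<t'$, this token was already present in slot $t'$. If $t''>t'$, then $j$ preceded $f$ and was therefore listed in slot $t'$. Its token was at most $w_f$ then and did not increase afterwards. □

*Proof of Theorem 3:* Appendix B shows that the infimum in (3) is attained for $s=1$, so $\Gamma(1)=1$. Run the same deterministic token process. Call a vehicle *alive* if it has not uploaded. We maintain the invariant that the listed vehicles are alive independently, with probabilities $A_k=\Gamma(m_k/w_k)$. Arrivals and evictions preserve it.

If $h=f$, select $f$ if it is alive. The expected gain is at least $\rho a$.

Otherwise, select $h$ with total probability $x=\Gamma(a/w_h)-\Gamma(b/w_h)$, using a fresh coin. Take as much of this probability as possible from the event that $h$ is alive and $f$ is not. Take the rest from the event that both are alive. If $h$ is not selected and $f$ is alive, select $f$.

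The new state of $h$ depends only on the coin and on the old states of $h$ and $f$. Since $f$ is removed, the invariant is preserved. Vehicle $f$ is selected with probability
$$A_f-\big(x-A_h(1-A_f)\big)_+=\min\{A_f,\ A_f(1-A_h)+A_h-x\}.$$

If the minimum is $A_f$, the expected gain is at least $\rho(a-b)+\rho b$. If the minimum is the second term and $A_f=1$ or $A_h=1$, that term equals $1-x$. The calculation for Algorithm 1 then applies.

In the remaining case, Lemma 3 gives $w_f\ge a$. Scale the weights so that $w_h=1$. By Lemma 2, the expected gain is
$$x+w_fA_f\big(1-\Gamma(a)\big)+w_f\Gamma(b)\ \ge\ \rho(a-b)+\rho b(1-a)+a\rho b=\rho a.$$
Lemma 1 now gives (2). Optimality follows from part 2 of Theorem 2. □

### D. Computational Complexity Analysis

With at most $K$ listed vehicles, each arrival and each slot takes $O(\log K)$ list and priority-queue work. Each slot also needs at most three evaluations of the fixed function $\Gamma$. At most two vehicles upload in any slot.

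## VI. Performance Limits

### A. Single Lane with Exit Times

*Proof of Theorem 2, part 2:* Fix a chain from 1, and let $n$ vehicles arrive in slot 1. For $1\le i<n$, vehicle $i$ has weight $u_i$ and exit time $i$. The last vehicle has weight 1 and exit time $n$. Uploading vehicles $1,\dots,T-1$ and then the last one shows that
$$\mathrm{OPT}(T)\ge u_0+\dots+u_{T-1}\qquad(T\le n).$$

Suppose that a scheme has anytime guarantee $\rho'$. Let $x_t$ be the expected amount uploaded by the last vehicle in slot $t$. Every other vehicle covered in slot $t$ has weight at most $u_t$. Hence $\mathbb EG^t\le x_t+(s-x_t)u_t$, and
$$1\ge\sum_{t=1}^n x_t\ge\sum_{t=1}^n\frac{\mathbb EG^t-su_t}{1-u_t}\ge\sum_{t=1}^n\frac{\rho'u_{t-1}-su_t}{1-u_t}.$$
The last step is Abel summation applied to (2), since the coefficients $1/(1-u_t)$ are positive and decreasing. Rearranging and taking the infimum over chains gives $\rho'\le\rho(s)$. □

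### B. Exit Order Only

**Theorem 4.** Suppose that vehicles may overtake, only the exit order is known, and the bandwidth is 1. For every online scheme, possibly sparse and randomized, there is a fixed trace on which
$$\mathrm{OPT}(\infty)>1.3009\;\mathbb E\,U(\infty).$$
In particular, no randomized algorithm for collecting items from a dynamic queue is 13/10-competitive against an oblivious adversary.

We construct a random trace on which all covered vehicles are equally worth serving, once their chance of staying until the end is taken into account. Weights shrink from stage to stage while the stages grow longer. A clairvoyant schedule can therefore rescue an old, important vehicle just before it leaves, at little cost.

*Proof:*

*1) The random trace:* There are $n$ stages. Stage $i$ has $3^i$ slots and base weight $\lambda_i=3^{-i}$. At its start, three batches of $3^i$ vehicles each enter at the front of the list. From the front, their weights are
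$$\lambda_i,\qquad\tfrac65\lambda_i,\qquad\tfrac74\lambda_i .$$
Since $\frac74\lambda_i<\lambda_{i-1}$, the list is always sorted by weight. The *relative weight* of vehicle $k$ in stage $i$ is $z=w_k/\lambda_i\ge1$. Put
$$\kappa(z)=\frac2{3z-1}.$$

Let $\xi_1,\dots,\xi_{n+1}$ be independent and uniform on $(0,1)$. At the end of stage $i$, every vehicle with $\kappa(z)\ge\xi_i$ leaves. These vehicles form a prefix of the list because $\kappa$ is decreasing. The lightest batch always leaves because $\kappa(1)=1$.

After stage $n$, every remaining vehicle with $\lambda_{n+1}/w_k\ge\xi_{n+1}$ also leaves, which is again a prefix. The others stay for a final phase of $3^{n+1}$ slots, long enough for all of them to upload. The trace is drawn independently of the scheme and takes finitely many values.

Let $Z_k$ be the indicator that vehicle $k$ reaches the final phase. If $k$ is present in stage $i$, then
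$$\Pr(Z_k=1\mid\xi_1,\dots,\xi_{i-1})=1-\lambda_i/w_k.\tag{7}$$
This follows by backward induction from the last draw and the identity
$$\big(1-\kappa(z)\big)\Big(1-\frac1{3z}\Big)=1-\frac1z .$$
Applying (7) in each vehicle's arrival stage gives
$$\mathbb E\sum_kw_kZ_k=n\Big(0+\frac15+\frac34\Big)=0.95\,n.\tag{8}$$

*2) Any online scheme:* A vehicle with $Z_k=1$ contributes at most $w_k$. A vehicle with $Z_k=0$ can contribute only during the stages. Thus
$$U(\infty)\le\sum_kw_kZ_k+\sum_{i=1}^n\ \sum_{t\in\text{stage }i}\ \sum_k\alpha_k^tw_k(1-Z_k).$$
In stage $i$, the decision $\alpha_k^t$ depends only on $\xi_1,\dots,\xi_{i-1}$ and the scheme's own coins. Conditionally on these, (7) shows that $w_k(1-Z_k)$ has mean $\lambda_i$ for every present vehicle. Each stage therefore adds at most $3^i\lambda_i=1$ in expectation. Together with (8),
$$\mathbb E\,U(\infty)\le1.95\,n.\tag{9}$$

*3) A clairvoyant schedule:* In the final phase, upload all vehicles with $Z_k=1$. In stage $i$, upload only vehicles that leave because of $\xi_i$, as follows.

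First upload all such vehicles from earlier stages. There are at most $2(3+\dots+3^{i-1})<3^i$ of them. Fill the remaining slots from the heaviest departing batch of stage $i$. Its relative weight $Y\in\{1,\frac65,\frac74\}$ satisfies
$$\mathbb EY=1+\tfrac15\,\kappa(\tfrac65)+\tfrac{11}{20}\,\kappa(\tfrac74)=1+\tfrac2{13}+\tfrac{22}{85}>1.4126 .$$
Filling the whole stage from this batch would gain $Y$.

Now consider a batch that entered in stage $i-j$ with relative weight $v\in\{\frac65,\frac74\}$. Its relative weight in stage $i$ is $z=3^jv$. By (7), it is still present with probability
$$\frac{1-1/v}{1-1/z}=\frac{3^j(v-1)}{z-1}.$$
If present, it leaves with probability $\kappa(z)$. It then takes a fraction $3^{-j}$ of the stage and raises the gain by $3^{-j}(z-Y)\ge3^{-j}(z-\frac74)$. Its expected addition is therefore at least
$$(v-1)\cdot\frac2{3z-1}\cdot\frac{z-7/4}{z-1}.$$
Table II lists this quantity, rounded down.

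**TABLE II: Expected addition from an earlier batch**

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | Sum |
|---|---|---|---|---|---|
| $v=7/4$ | 0.0837 | 0.0307 | 0.0104 | 0.0035 | 0.1283 |
| $v=6/5$ | 0.0290 | 0.0117 | 0.0040 | 0.0013 | 0.0460 |

Older batches add nonnegative amounts. Every stage $i\ge5$ therefore gains at least $1.4126+0.1283+0.0460=1.5869$ in expectation. With (8),
$$\mathbb E\,\mathrm{OPT}(\infty)\ge0.95\,n+1.5869\,(n-4).\tag{10}$$

*4) Conclusion:* Since $2.5369/1.95>1.3009$, the bounds (9) and (10) give $\mathbb E\,\mathrm{OPT}(\infty)>1.3009\,\mathbb E\,U(\infty)$ for large $n$. At least one trace in the support satisfies the same inequality. Item collection is the special case $\alpha_k^t\in\{0,1\}$. □

*Remark 2:* Theorems 3 and 4 show that, for randomized algorithms, dynamic queues are strictly harder than agreeable packet scheduling. The hard traces use both overtaking and unannounced exits. We do not claim that either feature alone forces the ratio 13/10.

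## VII. Conclusion

Under equal rates and a per-vehicle upload budget, we determined the optimal anytime guarantee on a single lane with known exit times. At equal bandwidth, an online server can always keep 79.4% of the clairvoyant gain, and predicting future arrivals does not raise this worst-case value. With overtaking and only the exit order known, no online scheme can guarantee 76.9%. The exact ratio in that setting remains open. So do the attainability of 5/4 for the final total on a single lane and the case of position-dependent rates.

## Appendix A: Proof of Theorem 1

Given the past, the aggregated direction has mean $G^t\nabla F(\theta^t)$. Its variance is at most $\sum_kw_k^2\alpha_k^t\,\mathbb E\|g_k^t\|^2\le G^t$. Smoothness and $\eta LG^t\le1$ give
$$\mathbb EF(\theta^{t+1})\le\mathbb EF(\theta^t)-\frac{\eta G^t}2\,\mathbb E\|\nabla F(\theta^t)\|^2+\frac{L\eta^2G^t}2 .$$
Sum over $t\le T$ and divide by $\eta U(T)/2$. □

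## Appendix B: Proof of Theorem 2, Part 3

Treat $\rho$ in (5) as a parameter. By (3), $\rho\le\rho(s)$ holds exactly when $\sum_i\varepsilon(u_{i-1},u_i)\le1-\rho$ for all chains from 1.

Take $\rho=1$ first. If $s=2$, then $\varepsilon\le0$, so $\rho(2)=1$. If $s<2$, then $\varepsilon(1,b)>0$ for small $b>0$, so $\rho(s)<1$.

Now let $s=1$. The polynomial in (4) is decreasing on $[0,1]$ and changes sign in $(0.2591,0.2592)$. Let $D$ be its root there, and put $\rho=1/(1+D)$. Then $1-\rho=\rho D$ and $\varepsilon=\rho\varphi$, where
$$\varphi(a,b)=\frac{b(a-b-D)}{1-b}.$$
It suffices to show that $S=\sum_i\varphi(u_{i-1},u_i)$ attains a maximum of exactly $D$ over chains from 1.

If an interior point $u_i$ has $u_{i-1}-u_i\le D$, deleting it does not lower $S$. We may thus assume that all these gaps exceed $D$. Since $4D>1$, at most three interior points remain. For $a\ge D$, put $c(a)=1-\sqrt{1-a+D}$. Then $0\le c(a)\le a-D$ and
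$$\varphi(a,b)=c(a)^2-\frac{(b-c(a))^2}{1-b}.\tag{11}$$

*One or two interior points.* Write $u_1=1-v$ with $v>D$. By (11),
$$S\le\frac{(1-v)(v-D)}v+\big(1-\sqrt{v+D}\big)^2=2+2D-\frac Dv-2\sqrt{v+D}.\tag{12}$$
Equality holds if $u_1>D$ and $u_2=c(u_1)$. Since $2+D-D/v>0$, the right side of (12) is at most $D$ exactly when
$$P(v):=4v^3-(4+D^2)v^2+2D(2+D)v-D^2\ge0 .$$

The discriminant of $P$ is $16D^3(D^4+D^3-22D^2-87D+24)=0$, so $P$ has a repeated root. Also $P(0)<0$ and $P(D)=D^2\big(8D-(1+D)^2\big)>0$. Hence $P$ has a root $v_0\in(0,D)$ of odd multiplicity. The roots sum to $1+D^2/4>3D$, so $v_0$ is simple. Therefore
$$P(v)=4(v-v_0)(v-v_*)^2,\qquad v_*=\tfrac12\big(1+D^2/4-v_0\big)\in(0.37,\,0.51).$$
It follows that $S\le D$, with equality at $u_1=1-v_*$ and $u_2=c(u_1)$.

*Three interior points.* Here $u_1<1-D<0.741$ and $D<u_2<0.482$. By (11), the third term of $S$ is at most $(u_2-D)^2$.

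If $c(u_1)\le D$, then (11) bounds the second term by $c(u_1)^2-(u_2-D)^2$. So (12) still holds, and $S\le D$.

If $c(u_1)>D$, then $u_1>3D-D^2>0.71$. The three terms are then at most
$$0.741\,(1-0.259/0.29)<0.08,\qquad\big(1-\sqrt{0.518}\big)^2<0.08,\qquad0.223^2<0.05 .$$
Their sum is below $D$. □
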